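# The Price of Selecting Size and Stopping Time Together in Linear Learning Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Venkatesh and Judd extended Akaike's Information Criterion (AIC) so that it selects both the size of a linear machine and the time at which gradient descent is stopped. We ask what it costs to make both choices from the same data. The $n$ inputs are fixed, the noise is Gaussian with known variance $\sigma^2$, and errors are measured in units of $\sigma^2/n$. The expected error of the selected machine is at most twice that of the best candidate, plus an additive *price*. For either choice alone the price is known to be bounded. For the two together, with $D$ neurons of condition number $\kappa$, we show that its worst-case order is $\ln\min\{D,\kappa+\ln D\}$.

Both terms are real losses relative to AIC. With well-conditioned neurons, a small learning rate and a weak target, the error is asymptotically $4\ln\ln D$. With certain collinear neurons and a fixed one-neuron target, it is asymptotically $\ln n$. The error of AIC is bounded in both cases. Imposing a minimal training time lowers the price to order $\ln\min\{D,\kappa\}$, which no method can improve in the worst case.

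## 1 INTRODUCTION

The complexity of a trained network can be limited by using fewer neurons or by training for fewer epochs. For linear machines each choice can be made by minimizing an unbiased estimate of the error [1, 10, 4], and each is well understood. The expected number of superfluous parameters admitted by AIC stays bounded however long the list of nested models [13]. More generally, Kneip [8] showed that selection from a totally ordered family of smoothers has a cost that does not depend on the number of candidates. Nested machines trained to the limit form such a family, and so do the epochs of a single machine.

Wang, Venkatesh and Judd [12] introduced the *effective size* of a partly trained machine. They proposed minimizing the error estimate over size and time at once, and argued that this generalizes better than AIC. But the enlarged family is not ordered, and its members need not commute. Does the criterion still ignore superfluous neurons? Can two choices, each cheap by itself, be expensive together? If so, is the criterion at fault, or would any method pay? Machines limited in both ways were analyzed in [5] for prescribed sizes and times. The closest result on selection known to us is that of Bellec and Yang [3], who aggregate $D$ ordered families with leading constant one and an additive cost of order $\ln D$.

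Section 2 specifies the model, in which the inputs are fixed and the noise is Gaussian. In Section 3 we show that, for any leading constant above one, the cost $\ln D$ can be replaced by $\ln(\kappa+\ln D)$. This is exponentially smaller for well-conditioned neurons. Section 4 finds the exact asymptotic error for weak targets and small learning rates, where the criterion prefers a very large machine that has hardly been trained. Section 5 exhibits collinear neurons for which it loses a factor of order $\ln n$ to AIC, and determines the best order of price that any method can achieve. We close with some open questions.

## 2 THE LEARNING MACHINE

We hold the $n$ inputs fixed and divide the outputs by $\sigma$, so that the learner sees
$$y=\mu+\xi,\qquad \mu\in\mathbb R^n,\quad \xi\sim N(0,I).$$
A list of $D$ fixed neurons is given. Let $\psi_i\in\mathbb R^n$ be the vector of responses of the $i$th neuron, divided by $\sqrt n$. We assume that $\Phi=(\psi_i'\psi_j)$ is nonsingular, with eigenvalues $\lambda_1\ge\dots\ge\lambda_D>0$, and we write $\Phi_d$ for its leading $d\times d$ block. The neurons are *orthogonal* if $\Phi$ is diagonal.

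The machine of size $d$ uses the first $d$ neurons. Gradient descent starts from zero weights, and its learning rate satisfies $0<\epsilon\lambda_1\le\frac12$. After $t$ epochs the fitted outputs are $H_{d,t}\,y$, where
$$H_{d,t}=I-(I-\epsilon K_d)^t,\qquad K_d=\sum_{i\le d}\psi_i\psi_i'. \tag{1}$$
The limit $H_{d,\infty}=P_d$ is the projection on the span of the first $d$ neurons. Let $\mathcal H$ be the family of all $H_{d,t}$ with $1\le d\le D$ and $t\in\{1,2,\dots,\infty\}$. For $0<\eta\le1$, let $\mathcal H^\eta$ be the subfamily with $\epsilon\lambda_1t\ge\eta$.

The error of a machine $H$ and its expectation are
$$L(H)=\|Hy-\mu\|^2,\qquad R(H)=\|b\|^2+\operatorname{tr}H^2,\qquad b=(I-H)\mu .$$
Thus $\sigma^2L/n$ is the excess error in predicting fresh outputs at the same inputs. The term $\operatorname{tr}H^2$ is the effective size of [12]. Put $R^*=\min_{\mathcal H}R$. The *generalized AIC* of [12] selects a minimizer $\hat H\in\mathcal H$ of
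$$\|y-Hy\|^2+2\operatorname{tr}H. \tag{2}$$
The ordinary AIC minimizes (2) over the projections $P_d$.

Write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix. Our results involve the two numbers
$$\kappa=\frac{\lambda_1}{\lambda_D},\qquad M=\min\Big\{\frac1{\epsilon\lambda_1},\frac{\|\Phi\|_F}{\lambda_1}\Big\}\in[1,\sqrt D].$$

Let $G(H)$ be $\|\xi\|^2$ minus the criterion (2), so that $\hat H$ maximizes $G$. With $Z(A)=\xi'A\xi-\operatorname{tr}A$, expanding the squares gives
$$G=-R-2\xi'(I-H)b+Z(2H-H^2),\qquad L=R-2\xi'Hb+Z(H^2). \tag{3}$$
We often use the inequalities
$$\frac{tx}{1+tx}\le1-e^{-tx}\le1-(1-x)^t\le tx\qquad(t\ge1,\ 0\le x\le1). \tag{4}$$
The letters $c,C$ denote positive constants, absolute unless stated otherwise, whose values may change from line to line.

## 3 THE ERROR OF THE SELECTED MACHINE

### 3.1 MAIN THEOREM OF JOINT SELECTION

For each fixed machine, the criterion is unbiased for $R$ up to a common constant. The following theorem bounds what is lost by minimizing it.

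**Theorem 3.1** *For all neurons, learning rates and targets as in Section 2,*
$$\mathbf E\,L(\hat H)\le R^*+C\sqrt{R^*\big(\ell+\ln(2+R^*)\big)}+C\ell, \tag{5}$$
*where*
$$\ell=1+\ln\min\big\{D,\ \kappa+\ln M,\ (1+\|\mu\|)\ln(eM\kappa)\big\}.$$
*For orthogonal neurons one may take $\ell=1+\ln\min\{D,\ln(eM\kappa)\}$. If both $\hat H$ and $R^*$ are defined over $\mathcal H^\eta$, the same statements hold with $1/\eta$ in place of $M$.*

In particular, for every $\gamma>0$ the right side of (5) is at most $(1+\gamma)R^*+C_\gamma\ell$. The best machine in $\mathcal H$ is at least as good as the best fully trained one. So the advantage anticipated in [12] is realized, to first order, whenever $R^*$ is large compared with $\ell$.

### 3.2 COUNTING THE MACHINES

The proof rests on the fact that few machines of a given effective size differ appreciably from one another. Let $\mathcal N(S,\delta)$ be the least number of sets of diameter at most $\delta$ that cover $S$. Throughout, $V\ge1$ and $0<\delta\le1$. Define
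$$m=\min\{D,\lfloor4V\rfloor+1\},\qquad \kappa(V)=\lambda_1/\lambda_{\min}(\Phi_m)\le\kappa .$$

**Lemma 3.2** *In the Frobenius norm,*
$$\mathcal N\big(\{H\in\mathcal H:\operatorname{tr}H^2\le V\},\delta\big)\le C(V/\delta)^4\ln\big(eM\kappa(V)\big).$$
*For $\mathcal H^\eta$ one may replace $M$ by $1/\eta$.*

*Proof.* We allow real $t\ge1$ in (1). Put $\theta=\epsilon\lambda_1/\kappa(V)$ and
$$t_-=\max\Big\{1,\frac{\delta}{2\epsilon\|\Phi\|_F}\Big\},\qquad t_+=\max\Big\{t_-,\frac1\theta\ln\frac{6\sqrt m}\delta\Big\}.$$
Then $t_+/t_-\le(2M\kappa(V)/\delta)\ln(6\sqrt m/\delta)$. By (4), machines with $t<t_-$ have norm at most $\delta/2$, so one set covers them. For $\mathcal H^\eta$ take $t_-=\max\{1,\eta/(\epsilon\lambda_1)\}$ instead.

Suppose $t>t_+$. If $d>m$, then $m>4V$ and $K_d\succeq K_m$. Hence $H_{d,t}$ has $m$ eigenvalues above $\frac12$, contradicting $\operatorname{tr}H^2\le V$. So $d\le m$, and replacing $t$ by $t_+$ moves $H$ by at most $\sqrt m\,e^{-\theta t_+}\le\delta/6$.

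Next round $t\in[t_-,t_+]$ down to a geometric grid of ratio $1+\delta/(6\sqrt V)$. Each eigenvalue of $H$ is a concave nondecreasing function of $t$ vanishing at zero. Rounding therefore moves $H$ by at most $\delta/6$ and does not increase its norm. The grid has at most $C(V/\delta)^2\ln(eM\kappa(V))$ points.

It remains to vary $d$ at a fixed grid time. Let
$$f(\lambda)=1-(1-\epsilon\lambda)^t,\qquad g(\lambda)=\frac{\epsilon t\lambda}{1+\epsilon t\lambda}.$$
On $[0,\lambda_1]$ we have $g\le f$ and $0\le f'\le3g'$, the latter because $2(1+x)^2e^{-x}<3$. For symmetric matrices $K,K^\circ$ with eigenpairs $(a_i,u_i)$ and $(a_j^\circ,u_j^\circ)$,
$$\|f(K)-f(K^\circ)\|_F^2=\sum_{i,j}\big(f(a_i)-f(a_j^\circ)\big)^2(u_i'u_j^\circ)^2,$$
and likewise for $g$. The matrices $Q_d=g(K_d)=I-(I+\epsilon tK_d)^{-1}$ are positive semidefinite and increase with $d$ in the semidefinite order. Hence $\operatorname{tr}Q_d(Q_{d'}-Q_d)\ge0$ for $d<d'$, and
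$$\|H_{d',t}-H_{d,t}\|_F^2\le9\|Q_{d'}-Q_d\|_F^2\le9\big(\|Q_{d'}\|_F^2-\|Q_d\|_F^2\big).$$
The relevant values of $\|Q_d\|_F^2$ lie in $[0,V]$. So $1+81V/\delta^2$ sets of diameter $\delta/3$ suffice at each grid time. Undoing the two roundings gives sets of diameter at most $\delta$. □

We must also count the vectors $b$. Give $\mathcal S_V=\{H\in\mathcal H:R(H)\le V\}$ the metric $\|H-H^\circ\|_F+\|(H-H^\circ)\mu\|$.

**Lemma 3.3** *We have $\mathcal N(\mathcal S_V,\delta)\le CN(V/\delta)^{10}$, where $N$ is any of the following:*

1. $D$;
2. $(1+\|\mu\|)^4\ln(eM\kappa(V))$;
3. $(\kappa+\ln M)^2$;
4. $\ln(eM\kappa)$, *if the neurons are orthogonal.*

*For $\mathcal H^\eta$ one may replace $M$ by $1/\eta$.*

*Proof.* Call a path of vectors $x_s$ *monotone* if, in some orthonormal basis, each coordinate keeps its sign and all the moduli move in the same direction. Then $\|x_s-x_{s'}\|^2\le\big|\|x_s\|^2-\|x_{s'}\|^2\big|$. So $1+V/\delta^2$ sets cover the part of the path with $\|x_s\|^2\le V$. This is the property behind the theory of ordered smoothers [8, 3].

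For fixed $d$, both the eigenvalues of $H_{d,t}$ and the vector $b$ follow monotone paths. Each size thus needs at most $CV^2/\delta^4$ sets, which proves 1. Statement 2 follows from Lemma 3.2, because the metric is at most $1+\|\mu\|$ times the Frobenius distance.

If $\|\mu\|^2\le4V$, statement 3 follows from Lemma 3.2 in the same way. Otherwise every $H\in\mathcal S_V$ has $\|H\|\ge\frac12$, so $\epsilon\lambda_1t\ge\frac12$. By (4), its $d$ nonzero eigenvalues are all at least $1/(3\kappa)$. Only sizes $d\le9\kappa^2V$ can then occur, and we cover each separately.

For orthogonal neurons, $H_{d,t}=P_dH_{D,t}$ and all these matrices commute. Let $d_0$ be the smallest size occurring in $\mathcal S_V$, and put $\mu_0=(I-P_{d_0})\mu$. Then $\|\mu_0\|^2\le V$, and on $\mathcal S_V$
$$b=(I-H_{D,t})\mu+(I-P_d)H_{D,t}\,\mu_0 .$$
The displacement of $b$ is at most the sum of the displacements of $(I-H_{D,t})\mu$, $H_{D,t}\mu_0$ and $(I-P_d)\mu_0$. These are monotone paths of squared norm at most $V$. Hence $C(V/\delta^2)^3$ sets cover the vectors $b$. Intersecting this cover with that of Lemma 3.2 proves 4. □

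### 3.3 FLUCTUATIONS OF THE CRITERION

For positive semidefinite $A$ and $u>0$, Lemma 1 of Laurent and Massart [9] gives
$$\mathbf P\big\{|Z(A)|>2\|A\|_F\sqrt u+2\|A\|u\big\}\le2e^{-u}. \tag{6}$$
A standard chaining argument makes this uniform without changing the leading constants.

**Lemma 3.4** *Let $N,p\ge1$ and $x\ge0$, and put $u_0=1+\ln N+x$ and $u=u_0+p\ln u_0$. Let $\mathcal A$ be a set of positive semidefinite matrices $A$, or of vectors $w$, with $\mathcal N(\mathcal A,\delta)\le N\delta^{-p}$ for $0<\delta\le1$ in the Frobenius or Euclidean norm. With probability at least $1-Ce^{-x}$, all its members satisfy, respectively,*
$$|Z(A)|\le2\|A\|_F\sqrt u+2\|A\|u+C_p,\qquad|\xi'w|\le\|w\|\sqrt{2u}+C_p .$$

*Proof.* Choose nets $\mathcal A_k\subset\mathcal A$ of mesh $\delta_k=2^{-k}/u_0$ with at most $Nu_0^p2^{kp}$ points. The bound in (6) holds on all of $\mathcal A_0$ except with probability $e^{-x}$.

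Link each point of $\mathcal A_k$ to a nearest point of $\mathcal A_{k-1}$, and apply (6) to the positive and negative parts of the difference. Except with probability $2e^{-x-k}$, every link of level $k$ changes $Z$ by at most $8\delta_{k-1}(u+(p+1)k)$. Since $u\le(p+1)u_0$, these bounds have sum at most $C_p$.

Each net point lies within $2/u_0$ of its ancestor in $\mathcal A_0$. Replacing the norms of the ancestor by those of the point therefore costs another $C_p$. The union of the nets is dense, which proves the first claim. For vectors, use $\mathbf P\{|\xi'w|>\|w\|\sqrt{2u}\}\le2e^{-u}$ in the same argument. □

*Proof of Theorem 3.1.* Consider any closed subfamily of $\mathcal H$ such that $\mathcal N(\mathcal S_V,\delta)\le N(V/\delta)^{11}$ for all $V$ and $\delta$, and put $\ell=1+\ln N$.

On $\mathcal S_V$, the four maps taking $H$ to $2H-H^2$, $H^2$, $(I-H)b$ and $Hb$ are $2\sqrt V$-Lipschitz. Their values have Frobenius or Euclidean norm at most $2\sqrt{R(H)}$, and the two matrices have operator norm at most one. Apply Lemma 3.4 to their images for $V=2^k$, $k\ge0$, with $x+k$ in place of $x$. By (3), with probability at least $1-Ce^{-x}$ every machine satisfies
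$$|G+R|+|L-R|\le C\big(\sqrt{Rq}+q\big),\qquad q=\ell+\ln(2+R)+x. \tag{7}$$

Let hats denote values at $\hat H$, and stars values at a minimizer of $R$. Since $\hat G\ge G^*$ and $\hat R\ge R^*$,
$$\hat R\le R^*+C\big(\sqrt{\hat R\hat q}+\hat q\big)\le R^*+\tfrac12\hat R+C(\ell+x).$$
Thus $\hat R\le2R^*+C(\ell+x)$ and $\hat q\le Cq^*$. Substituting this back, we obtain
$$\max\{\hat R,\hat L\}\le R^*+C\big(\sqrt{R^*q^*}+q^*\big) \tag{8}$$
with probability at least $1-Ce^{-x}$. Integration over $x$ gives (5). Lemma 3.3 supplies the stated values of $\ell$, up to constant factors. □

REMARK: For the ordinary AIC we have $R(P_d)\ge d$, so $\mathcal S_V$ has at most $V$ members and the argument applies with $N=1$. This recovers the known fact that its expected error is at most $2k+C$ when $\mu$ lies in the span of the first $k$ neurons, whatever $D$ and $\kappa$ may be.

## 4 THE EFFECTIVE SIZE OF THE SELECTED MACHINE

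We now show that the iterated logarithm in Theorem 3.1 is actually paid. Consider first orthonormal neurons, $\mu=0$ and continuous time. Put $S_d=\|P_d\xi\|^2$. The maximum of $G$ over time is then $(S_d-d)_+^2/S_d$. Its maximum over $d$ is essentially twice the square of the statistic of Darling and Erdős [6], which also underlies the adaptive Neyman test [7]. The next theorem covers correlated neurons, decaying spectra, nonzero targets and whole epochs.

Assume that, for fixed $a\ge0$ and $B\ge1$,
$$B^{-1}\operatorname{diag}(i^{-a})\preceq\Phi\preceq\operatorname{diag}(i^{-a}). \tag{9}$$
After rescaling, the case $a=0$ includes all lists of neurons with $\kappa\le B$. Constants in this section may depend on the fixed parameters.

**Theorem 4.1** *Consider a sequence of problems satisfying (9), with $\mu$ in the span of the first $k$ neurons for a fixed $k$. Suppose that $M\to\infty$, put $\ell=\ln\ln M$, and suppose that $\|\mu\|^2/\ell\to\beta<\infty$.*

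1. *If $\beta<4$, then $L(\hat H)/\ell\to4+\beta$ in probability and in mean. Moreover $\operatorname{tr}\hat H^2/\ell\to4$ and $\|\hat H\|\to0$ in probability.*
2. *If $\beta>4$, then $\mathbf E\,L(\hat H)/\ell\to0$.*

*If instead $M$ and $\|\mu\|$ stay bounded, so does $\mathbf E\,L(\hat H)$.*

*Proof.* By (9), the $i$th eigenvalue of $K_d$ lies between $i^{-a}/B$ and $i^{-a}$ for $i\le d$. Hence $\kappa(V)\le B(5V)^a$. By part 2 of Lemma 3.3, inequality (8) applies with $N=C(1+\|\mu\|)^4\ln(eM)$, and $R^*\le k$. This proves the last assertion.

When $M\to\infty$, the same inequality shows that $L(\hat H)/\ell$ is uniformly integrable. It also shows that $\hat H\in\mathcal S_V$ with probability tending to one, where $V$ is a large constant multiple of $\ell$. All estimates below hold uniformly on $\mathcal S_V$ with probability tending to one. We use Lemma 3.4 with $x=\ln\ell$.

Call a run *long* if $\epsilon\lambda_1t\ge1/\ell$, and *short* otherwise. For long runs, Lemma 3.3 with $\eta=1/\ell$ gives $u=O(\ln\ell)$. Therefore
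$$G=-R+o(\ell),\qquad L=R+o(\ell). \tag{10}$$

For short runs, $u=\ell+O(\ln\ell)$ and $\|H\|\le1/\ell$. Write $v=\operatorname{tr}H^2$. The vectors $Hb$ and $(I-H)b-\mu$ have norm $O(\ell^{-1/2})$, and $\|H^2\|_F=O(\ell^{-1/2})$. Lemma 3.4 thus bounds their contributions to (3) by $O(1)$. Also $\xi'\mu=o(\ell)$ and $\|b\|^2=\beta\ell+o(\ell)$. Consequently
$$G=-\beta\ell-v+Z(2H-H^2)+o(\ell),\qquad L=\beta\ell+v+o(\ell). \tag{11}$$
Lemma 3.4 also gives $Z(2H-H^2)\le4\sqrt{v\ell}+o(\ell)$, and so
$$G\le(4-\beta)\ell-\big(\sqrt v-2\sqrt\ell\big)^2+o(\ell). \tag{12}$$

We next find a short run with $G\ge(4-\beta-o(1))\ell$. Let $F_d=\|\Phi_d\|_F$. Since $\lambda_1\le1$, adding a neuron increases $F_d^2$ by at most 2. Moreover $F_D\ge M/B$ and $1/\epsilon\ge M/B$. Put $g=(\ln M)^2$, and let $J$ be the largest integer with $g^J\le\sqrt M$. Then $J=e^{(1+o(1))\ell}$.

For $1\le j\le J$, let $d_j$ be the first size with $F_{d_j}\ge g^j$, and set
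$$t_j=\Big\lceil\frac{2\sqrt\ell}{\epsilon F_{d_j}}\Big\rceil,\qquad H_j=H_{d_j,t_j},\qquad A_j=2H_j-H_j^2 .$$
Then $\epsilon t_jF_{d_j}=2\sqrt\ell+o(1)$ and $\epsilon t_j\le3\sqrt\ell/g$. By (4), these are short runs in $\mathcal S_V$, and
$$\operatorname{tr}H_j^2=(4+o(1))\ell,\qquad\|A_j\|_F=(4+o(1))\sqrt\ell,\qquad\|A_j\|\le6\sqrt\ell/g .$$

Put $\Pi_j=P_{d_j}$, $\Pi_0=0$ and $\tilde A_j=(\Pi_j-\Pi_{j-1})A_j(\Pi_j-\Pi_{j-1})$. The variables $Z(\tilde A_j)$ are independent. Now $\|A_j\Pi_{j-1}\|_F^2$ is at most the sum of the $d_{j-1}$ largest eigenvalues of $A_j^2$. Hence $\tilde A_1=A_1$, and for $j\ge2$
$$\|A_j-\tilde A_j\|_F\le2\|A_j\Pi_{j-1}\|_F\le4\epsilon t_jBF_{d_{j-1}}\le C\sqrt\ell/g .$$
By Chebyshev's inequality, $\max_j|Z(A_j-\tilde A_j)|\le1$ except with probability $CJ\ell/g^2\to0$.

By the Berry–Esseen theorem, the distribution function of $Z(\tilde A_j)/(\sqrt2\|\tilde A_j\|_F)$ is within $C\|\tilde A_j\|/\|\tilde A_j\|_F\le Ce^{-2\ell}$ of the standard normal one. Fix $\gamma\in(0,1)$. For large $M$, each of these variables exceeds $(1-\gamma)\sqrt{2\ell}$ with probability at least $e^{-(1-\gamma)\ell}$. By independence, at least one does so with probability tending to one. Since $\gamma$ is arbitrary, $\max_jZ(A_j)\ge(8-o(1))\ell$. Then (11) gives
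$$G(\hat H)\ge(4-\beta-o(1))\ell .$$

If $\beta<4$, this and (10) force $\hat H$ to be short. Then (12) forces $v=(4+o(1))\ell$, and (11) gives the error. If $\beta>4$, we use $G(\hat H)\ge G(P_k)\ge-2k$. Now (12) forces $\hat H$ to be long, and (10) gives $L(\hat H)=o(\ell)$. □

Below the threshold $\beta=4$, the selected size is at least $\operatorname{tr}\hat H^2/\|\hat H\|^2$ and so tends to infinity. The machine fits a vanishing fraction of the target and spends its effective size on noise. Just below the threshold its error is nearly $8\ell$, even if the target is a single neuron.

When $\epsilon\le D^{-1/2}$, the number $M^2$ is within constant factors of $\sum_{i\le D}i^{-2a}$. This yields the following corollary.

**Corollary 4.2** *Assume (9) and $\epsilon\le D^{-1/2}$. Let $\mu$ have bounded norm and lie in the span of a fixed number of leading neurons. As $D\to\infty$,*
$$\mathbf E\,L(\hat H)=\begin{cases}(4+o(1))\ln\ln D,&0\le a<\frac12,\\(4+o(1))\ln\ln\ln D,&a=\frac12,\\O(1),&a>\frac12.\end{cases}$$

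A bounded $\|\mu\|$ means that training starts within order $1/\sqrt n$ of the true weights. This is the scale at which the effective size is calibrated in [12]. The ordinary AIC has bounded error in all three cases.

## 5 COLLINEAR NEURONS AND THE BEST POSSIBLE PRICE

The loss in Section 4 needs a weak target and a small learning rate. Collinear neurons can cause a larger loss that needs neither. Let $e_1,\dots,e_D$ be orthonormal in $\mathbb R^n$, and take
$$\psi_1=e_1,\qquad\psi_2=e_1+e_2,\qquad\psi_i=e_1+e_i-e_{i-1}\quad(i\ge3). \tag{13}$$
Here $\lambda_1\le\operatorname{tr}\Phi\le3D$. Since $e_d=\sum_{i\le d}\psi_i-d\psi_1$ for $d\ge2$, we also have $\operatorname{tr}\Phi^{-1}\le D^3$. Thus $\kappa\le3D^4$.

For $d\ge2$ the sum defining $K_d$ telescopes to
$$K_d=d\,e_1e_1'+e_1e_d'+e_de_1'+T_d,\qquad0\preceq T_d\preceq4I,\quad T_de_1=0 .$$
So one eigenvalue of $K_d$ is at least $d$, and the others are at most 4. Because $\|(K_d-dI)(e_1+e_d/d)\|\le5/d$, the leading unit eigenvector is
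$$u_d=e_1+e_d/d+O(d^{-2}). \tag{14}$$
Each added neuron therefore tilts the fastest mode in a new direction, and the criterion can choose the tilt that best matches the noise.

**Theorem 5.1** *Take the neurons (13) with $D=\lceil\sqrt n\rceil$, and any learning rate with $\epsilon\lambda_1\le\frac12$. Let the target be the first neuron with weight $\sigma$, so that $\mu=\sqrt n\,\psi_1$. Then $L(\hat H)/\ln n\to1$ in probability and in mean as $n\to\infty$.*

*Proof.* We have $R^*\le1$. By (8), $L(\hat H)/\ln n$ is uniformly integrable, and $\hat H\in\mathcal S_V$ with probability tending to one for $V=C\ln n$. The estimates below hold uniformly on $\mathcal S_V$, again with probability tending to one. We use Lemma 3.4 with $x=\ln\ln n$.

For the quadratic terms in (3), Lemma 3.2 gives $u=O(\ln\ln n)$, so these terms are $o(\ln n)$. For the linear terms, part 1 of Lemma 3.3 gives $2u=(1+o(1))\ln n$. With $r=\|(I-H)b\|$ we obtain
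$$G\le\ln n-\big(r-\sqrt{\ln n}\big)^2-(R-r^2)+o(\ln n), \tag{15}$$
$$|L-R|\le2\|Hb\|\sqrt{\ln n}+o(\ln n). \tag{16}$$
Note that $\|Hb\|^2\le R-r^2$, because $0\preceq H\preceq I$.

Let $d_*=\sqrt{n/\ln n}$, and consider the $n^{1/2-o(1)}$ sizes with $d_*\le d\le d_*(1+1/\ln n)$. Stop each at $t=\lceil\ln n/(\epsilon d)\rceil$. Since $\epsilon d\le\frac12$, we have $\ln n\le\epsilon td\le2\ln n$. Thus $I-H$ multiplies $u_d$ by at most $1/n$, while $H$ has norm at most $8\ln n/d$ on the complement of $u_d$. It follows that $\operatorname{tr}H^2=1+o(1)$. By (14), both $b$ and $(I-H)b$ equal
$$-\frac{\sqrt n}{d}\,e_d+O(n^{-1/3}).$$

These remainders lie in the span of the neurons, and $\|P_D\xi\|=O(n^{1/4})$. For such machines, therefore,
$$G=-\ln n+2\frac{\sqrt n}d\,\xi'e_d+o(\ln n).$$
The largest of the independent normal variables $\xi'e_d$ is $(1+o(1))\sqrt{\ln n}$. Hence $G(\hat H)\ge(1-o(1))\ln n$.

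By (15), the selected machine has $r^2=(1+o(1))\ln n$ and $R-r^2=o(\ln n)$. Inequality (16) now gives the result. □

In the original units, the generalized AIC here has excess error asymptotic to $\sigma^2\ln n/n$, while AIC has $O(\sigma^2/n)$.

We can now separate what is due to the criterion from what is unavoidable. A *method* is any estimator $\hat\mu$ of $\mu$, possibly depending on the neurons and the learning rate. Its *price* is the supremum of
$$\mathbf E\|\hat\mu-\mu\|^2-2R^*$$
over all problems of Section 2 with at most $D$ neurons and condition number at most $\kappa$. Here $R^*$ always refers to the full family $\mathcal H$. We say that the price has *order* $\ell$ if it lies between $c\ell-C$ and $C(1+\ell)$.

**Theorem 5.2** *For all $D\ge1$ and $\kappa\ge1$ the prices have the following orders, and no method has a price of smaller order than that in the second row.*

| Method | Arbitrary neurons | Orthogonal neurons |
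|---|---|---|
| Criterion (2) over $\mathcal H$ | $\ln\min\{D,\kappa+\ln D\}$ | $\ln\min\{D,\ln(e\kappa D)\}$ |
| Criterion (2) over $\mathcal H^{1/10}$ | $\ln\min\{D,\kappa\}$ | $\ln\min\{D,\ln(e\kappa)\}$ |

*Proof.* The upper bounds in the first row follow from Theorem 3.1 and $M\le\sqrt D$.

A machine outside $\mathcal H^\eta$ has $\|H\|\le\eta$, hence $R\ge(1-\eta)^2\|\mu\|^2$. On the other hand $P_1\in\mathcal H^\eta$ has $R\le\|\mu\|^2+1$. The best risk in $\mathcal H^\eta$ is therefore at most $(1-\eta)^{-2}R^*+1$. Theorem 3.1 with $\eta=1/10$ then gives the upper bounds in the second row.

For the lower bounds we use the following consequence of Fano's inequality [11]. If $J\ge64$ targets have all pairwise squared distances in $[s,\frac23\ln J]$, then every estimator has expected error at least $s/8$ at one of them. Let $m$ be a large integer.

First take $m$ neurons of the form (13), and the targets $\mu_d=\frac14m\sqrt{\ln m}\,u_d$ for $m/2\le d\le m$. By (14), their squared distances lie between $(\frac18-o(1))\ln m$ and $(\frac12+o(1))\ln m$. For the target $\mu_d$, size $d$ and time $\lceil2\ln m/(\epsilon d)\rceil$ give $R=1+o(1)$. So every method has price at least $c\ln m-C$. We may take $m=\lfloor\min\{D,(\kappa/3)^{1/4}\}\rfloor$.

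Next take the orthogonal neurons $\psi_i=m^{i/2}e_i$, $i\le m$, and the targets $\mu_d=\frac12\sqrt{\ln m}\,e_d$. For the target $\mu_d$, size $d$ and time $\lceil\ln m/(\epsilon m^d)\rceil$ give $R=1+o(1)$. The price is again at least $c\ln m-C$. The condition number is less than $m^m$, so we may take $m=\lfloor\min\{D,\sqrt{\ln\kappa}\}\rfloor$.

When these values of $m$ are bounded, the claims are trivial because every price is at least $-2$. This proves the lower bounds of the second row for every method.

Finally, Corollary 4.2 with $\Phi=I$ and $\mu=0$ shows that selection over $\mathcal H$ has price at least $c\ln\ln(eD)-C$. Taking the larger of this and the preceding bounds gives the first row. □

## 6 CONCLUDING REMARKS

We have determined the worst-case order of the cost of choosing size and stopping time together in a linear machine with fixed inputs and Gaussian noise. The generalized AIC is asymptotically as good as the best pair when the error of that pair is large compared with $\ln(\kappa+\ln D)$. On easier problems it can be worse than AIC by an unbounded factor.

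Two mechanisms are responsible. Large machines that are barely trained have small effective size, and they offer many nearly independent chances to fit the noise. Requiring at least $1/(10\epsilon\lambda_1)$ epochs removes the resulting $\ln\ln D$ from the price. With ill-conditioned neurons, machines of effective size near one can represent many different targets, and any method that competes with all of them must pay to tell them apart.

Several questions remain. We have not treated the boundary case $\beta=4$ of Theorem 4.1, and we do not know whether the term $\ln(2+R^*)$ in (5) is needed. It would also be interesting to find the price for prediction at fresh inputs when the number of neurons is comparable to the number of examples.
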